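# A Short Proof of Root-t Consistency for Online Directional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Park and Kim proved that the online directional regression kernel, its running average, and the resulting generalized eigenspace are root-t consistent. Their proof bounds high moments of recursive least-squares coefficients and assumes 64 finite moments of the predictor. We give a one-page proof of the whole theorem that needs four moments and allows tied signal eigenvalues. Along almost every sample path, the kernel error is at most a finite multiple of the error of one sample mean, plus a ridge term. This inequality can be averaged over time, and the multiplier never has to be integrated. The subspace bound then follows from the eigenvector equation. Separate short arguments recover the mean-square kernel rates and the guarantees for subspace tracking and dimension selection, also under four moments.

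## 1 Introduction

**Preliminaries.** Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a few linear combinations $B^\top X$ such that $Y\perp\!\!\!\perp X\mid B^\top X$. The smallest possible column space of $B$ is the central subspace $\mathcal S_{Y|X}$. Directional regression (DR) estimates it from the first two conditional moments of $X$ given $Y$ [8]. Kim, Park and Kim [7] introduced online directional regression (ODR) for data that arrive sequentially. Their main result, [7, Theorem 1], gives root-t rates and almost sure convergence for the online kernel, its running average, and the estimated subspace.

**Related work.** ODR follows the online sliced inverse regression of Cai, Li and Zhu [2]. The only earlier proof of the ODR theorem known to us is the original one, which passes through seven intermediate results [7, Lemmas 6–8, 10, 12 and Theorems 9, 13]. Our ingredients have precedents. Viewing an estimator as a smooth function of sample means is the classical delta method, and [7, Proposition 23] applies it to the unaveraged kernel when studying the bootstrap. Our subspace lemma is a low-rank case of the residual argument of Davis and Kahan [4]. Bibaut, Luedtke and van der Laan [1] show that running averages inherit rates in mean and almost sure rates, but need not inherit rates in probability.

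**Challenges.** By the last observation, the usual delta method does not settle the averaged kernel. An almost sure root-t rate is unavailable, since the law of the iterated logarithm excludes it even for a sample mean. The proof in [7] therefore establishes a rate in mean square. This requires integrating over the rare samples whose Gram matrix is nearly singular, which accounts for most of its length and for its moment assumption.

**Our contribution.** We first compare the kernel error with the error of the sample moments along each path. We then average this comparison over time and take expectations only of the sample-moment error. A nearly singular Gram matrix occurs finitely often on almost every path, so it affects only a finite random constant, which is harmless in an $O_p$ statement. The proof uses no tail bounds for inverse matrices, Rosenthal inequalities, Sherman–Morrison increments, rates for matrix square roots, or eigenvector perturbation theorems.

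**Main theoretical results.** Theorem 1 contains every conclusion of [7, Theorem 1] under weaker assumptions, and Appendix A.1 is its complete proof. The rest of the appendix shows that the omitted estimates are also unnecessary for the other three results of [7, Section 3].

## 2 Online Directional Regression

All estimators in this section are those of [7], with the recursive sums written in closed form.

### 2.1 The Online Kernel

**Population kernel.** Let $\mu=EX$ and $\Sigma=\operatorname{Cov}(X)$. For disjoint slices $\mathcal I_1,\dots,\mathcal I_H$, put $\delta_h=\mathbf 1\{Y\in\mathcal I_h\}$, $p_h=E\delta_h$, and

$$A_h=E[(X-\mu)\delta_h],\qquad \mathcal B_h=E[(X-\mu)(X-\mu)^\top\delta_h]-p_h\Sigma,\qquad T=\sum_{h=1}^H A_hA_h^\top .$$

The target kernel is

$$K^\star=2\sum_{h=1}^H\mathcal B_h\Sigma^{-1}\mathcal B_h+2T\Sigma^{-1}T+2\operatorname{tr}(\Sigma^{-1}T)\,T. \tag{1}$$

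**Online kernel estimator.** Write $E_t$ for the average over the first $t$ observations. Let $\widehat p_{t,h},\widehat\mu_t,\widehat\Sigma_t,\widehat A_{t,h},\widehat{\mathcal B}_{t,h},T_t$ be the quantities above with $E$ replaced by $E_t$ throughout. Set $x^{\rm e}=(1,X^\top)^\top$ and $\widetilde I=(0_{p\times1},I_p)$, and fix a ridge constant $\lambda>0$. The recursive least-squares blocks are

$$\begin{aligned}
\bar G_t&=E_t[x^{\rm e}x^{{\rm e}\top}]+(\lambda/t)I_{p+1},\\
\widetilde A_{t,h}&=\widetilde I\,\bar G_t^{-1}E_t[x^{\rm e}\delta_h],\\
\widetilde{\mathcal B}_{t,h}&=\widetilde I\,\bar G_t^{-1}E_t[x^{\rm e}(X-\widehat\mu_t)^\top\delta_h]-\widehat p_{t,h}I_p .
\end{aligned}\tag{2}$$

With $\widetilde T_t=\sum_h\widetilde A_{t,h}\widehat A_{t,h}^\top$ and $\operatorname{Sym}(M)=(M+M^\top)/2$, the online kernel is

$$\widehat K_t^\star=2\operatorname{Sym}\Big(\sum_{h=1}^H\widehat{\mathcal B}_{t,h}\widetilde{\mathcal B}_{t,h}+T_t\widetilde T_t\Big)+2\operatorname{tr}(\widetilde T_t)\,T_t. \tag{3}$$

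### 2.2 Estimation of the Central Subspace

**Exact eigenspace.** Fix $\rho_0>0$ and define

$$S_t=\widehat\Sigma_t+\frac{\rho_0}{t}I_p,\qquad D_t=\frac1t\sum_{i=1}^t\widehat K_i^\star,\qquad W_t=S_t^{-1/2}D_tS_t^{-1/2}.$$

Let $\widehat\lambda_{t,1}\ge\dots\ge\widehat\lambda_{t,p}$ be the eigenvalues of $W_t$, and let $\widehat V_t$ be any measurable choice of $d$ leading orthonormal eigenvectors. The estimated basis is $\widehat B_t^{\rm ex}=S_t^{-1/2}\widehat V_t$.

**Generalized-gradient update.** With $\gamma_t=c/t$ and $c>0$, the gradient iterates $B_t\in\mathbb R^{p\times d}$ satisfy

$$B_{t+1}=B'(B'^\top S_{t+1}B')^{-1/2},\qquad B'=B_t+\gamma_{t+1}S_{t+1}^{-1}\widehat K_{t+1}^\star B_t. \tag{4}$$

### 2.3 Order Determination

**Ladle criterion.** Let $\mathcal M_t=S_t^{-1/2}\widehat K_t^\star S_t^{-1/2}$, and let $\widehat\nu_{t,1}^+\ge\dots\ge\widehat\nu_{t,p}^+$ be the positive parts of its eigenvalues. Each of $N_t$ bootstrap replicates gives the observations independent Poisson(1) weights, with total $n_t$. It recomputes $\mathcal M_t$ with the weighted average in place of $E_t$ and $\lambda/n_t$ in place of $\lambda/t$. Its value is arbitrary when $n_t=0$.

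For $k\ge1$, let $f_t(k)$ be the average over replicates of $1-|\det(U^\top U^*)|$, where $U$ and $U^*$ hold the $k$ leading orthonormal eigenvectors of $\mathcal M_t$ and of the replicate. Put $f_t(0)=0$. The selector $\widehat d_t$, an online version of the ladle [9], minimizes

$$g_t(k)=\frac{f_t(k)}{1+\sum_{j=0}^qf_t(j)}+\frac{\widehat\nu_{t,k+1}^+}{1+\sum_{j=1}^{q+1}\widehat\nu_{t,j}^+},\qquad 0\le k\le q.$$

## 3 Large-Sample Theory

**Notation and assumptions.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $P(B)=B(B^\top B)^{-1}B^\top$. Convergence of subspaces means convergence of their projectors. The matrix $M^\star=\Sigma^{-1/2}K^\star\Sigma^{-1/2}$ is positive semidefinite by (1). Denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_p$ and its $d$ leading orthonormal eigenvectors by $V_\star$, and put $B_\star=\Sigma^{-1/2}V_\star$.

- **(C1)** The dimension $p$ and the slices are fixed, the observations are i.i.d., $\Sigma\succ0$, and $E\|X\|^4<\infty$.
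- **(C2)** $M^\star$ has rank $d\ge1$, and DR is exhaustive, that is, $\operatorname{span}(B_\star)=\mathcal S_{Y|X}$.
- **(C3)** The eigenvalues $\lambda_1,\dots,\lambda_d$ are distinct.

The assumptions of [7] include all three conditions, with $E\|X\|^{64}<\infty$. Slices chosen from an independent pilot sample are covered by conditioning on that sample.

**Kernel and exact eigenspace.**

**Theorem 1 (Root-t consistency).** *Under (C1) and (C2), each of*

$$\|\widehat K_t^\star-K^\star\|,\qquad \|D_t-K^\star\|,\qquad \|P(\widehat B_t^{\rm ex})-P(B_\star)\| \tag{5}$$

*is $O_p(t^{-1/2})$ and tends to zero almost surely. In particular, $\operatorname{span}(\widehat B_t^{\rm ex})\to\mathcal S_{Y|X}$ almost surely.*

The proof is in Appendix A.1. Proposition 7 in Appendix A.2 adds that the three rates hold in mean square. The next three statements correspond to [7, Proposition 2, Theorems 3 and 4] and are proved in Appendix A.3.

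**Perturbation update.**

**Proposition 2 (One-step expansion).** *Assume (C1)–(C3) and fix $j\le d$. Let $(\ell,\beta)$ and $(\ell',\beta')$ be the $j$th generalized eigenpairs of $(D_t,S_t)$ and $(D_{t+1},S_{t+1})$. Almost surely, for large $t$, they can be normalized by $\beta^\top S_t\beta=1$ and $\beta^\top(\beta'-\beta)=0$. With $\Delta D=D_{t+1}-D_t$, $\Delta S=S_{t+1}-S_t$ and $y=(\Delta D-\ell\Delta S)\beta$,*

$$\ell'=\ell+\beta^\top y+O_p(t^{-2}),\qquad \beta'=\beta+(\ell S_t-D_t)^+\{y-(\beta^\top y)S_t\beta\}+O_p(t^{-2}),$$

*where $(\cdot)^+$ is the Moore–Penrose inverse.*

**Gradient update.**

**Theorem 3 (Convergence of the gradient iterates).** *Assume (C1) and (C2), and consider the flow $\dot V=M^\star V-V(V^\top M^\star V)$ on $\{V:V^\top V=I_d\}$. Suppose that, almost surely, $V_t=S_t^{1/2}B_t$ eventually stays in a compact subset of the basin of attraction of $\{V_\star O:O^\top O=I_d\}$. Then $\operatorname{span}(B_t)\to\mathcal S_{Y|X}$ almost surely.*

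**Dimension selection.**

**Theorem 4 (Consistency of the ladle).** *Assume (C1)–(C3), $d\le q\le p-1$ and $N_t\to\infty$. Suppose that $E[f_t(k)\mid\text{data}]$ converges in probability to a constant $c_k>0$ for each $d<k\le q$. Then $\mathbb P(\widehat d_t=d)\to1$.*

The basin and nondegeneracy hypotheses in the last two theorems are those of [7].

## 4 Discussion

**Conclusion and future work.** The root-t theory of ODR rests on two properties: the kernel is a smooth function of sample moments near their limit, and the population kernel has rank $d$. Any other averaged inverse-moment kernel with these properties admits the same proof. As in [7], the dimension is fixed and the gradient theorem is local. Growing dimension would require tracking the constants in Lemma 5, which we have not done.

## A Proofs

The letter $C$ denotes a finite nonrandom constant that does not depend on $t$ and may change between occurrences.

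### A.1 Root-t consistency of the kernel and the exact eigenspace

Put $\delta_0=1$, and let the vector $\zeta$ list the entries of $x^{\rm e}x^{{\rm e}\top}\delta_h$ for $h=0,\dots,H$. Define

$$m_t=E_t\zeta,\qquad m=E\zeta,\qquad e_t=\|m_t-m\|+\frac1t,\qquad r_t=e_t+\frac1t\sum_{i=1}^te_i .$$

The strong law gives $e_t\to0$ almost surely. Under (C1), $E\|m_t-m\|^2=t^{-1}E\|\zeta-m\|^2\le C/t$. Cesàro averaging, Minkowski's inequality and $\sum_{i\le t}i^{-1/2}\le2\sqrt t$ therefore give

$$r_t\to0\ \text{ almost surely},\qquad Er_t^2\le C/t. \tag{6}$$

The next two lemmas are deterministic.

**Lemma 5.** *There is a nonrandom $\varepsilon>0$ such that $\|\widehat K_t^\star-K^\star\|+\|S_t-\Sigma\|\le Ce_t$ whenever $e_t\le\varepsilon$.*

*Proof.* By their definitions, $\widehat K_t^\star$ and $S_t$ are obtained from the entries of $(m_t,1/t)$ by sums, products and the single inversion of $\bar G_t$. Thus $(\widehat K_t^\star,S_t)=F(m_t,1/t)$ for a rational map $F$ that does not depend on $t$. At $(m,0)$ the inverted matrix is $G=E[x^{\rm e}x^{{\rm e}\top}]$, and $\det G=\det\Sigma>0$. Hence $F$ is smooth, and so Lipschitz, on a small ball around $(m,0)$.

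It remains to check that $F(m,0)=(K^\star,\Sigma)$. The second component is clear. For the first,

$$(-\mu,I_p)\,G=E[(X-\mu)x^{{\rm e}\top}]=\Sigma\widetilde I,\qquad\text{so}\qquad \widetilde IG^{-1}x^{\rm e}=\Sigma^{-1}(X-\mu).$$

At $(m,0)$ the two blocks in (2) therefore equal $\Sigma^{-1}A_h$ and $\Sigma^{-1}\mathcal B_h$. Substituting them into (3) gives (1). ∎

**Lemma 6.** *Let $R_t=S_t^{-1}D_t-\Sigma^{-1}K^\star$. If $\widehat\lambda_{t,d}>0$, then*

$$\|P(\widehat B_t^{\rm ex})-P(B_\star)\|_{\rm F}\le\sqrt2\;\frac{\|S_t^{1/2}\|\,\|S_t^{-1/2}\|}{\widehat\lambda_{t,d}}\;\|R_t\|_{\rm F}.$$

*Proof.* Write $B=\widehat B_t^{\rm ex}$, $\widehat P=P(B)$, $P=P(B_\star)$ and $\widehat\Lambda=\operatorname{diag}(\widehat\lambda_{t,1},\dots,\widehat\lambda_{t,d})$. The eigenvector equation reads $S_t^{-1}D_tB=B\widehat\Lambda$. The matrix $\Sigma^{-1}K^\star=\Sigma^{-1/2}M^\star\Sigma^{1/2}$ has range $\operatorname{span}(B_\star)$, so $I_p-P$ annihilates it. Hence

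$$(I_p-P)B=(I_p-P)R_tB\widehat\Lambda^{-1}.$$

Since $\widehat V_t^\top S_t^{1/2}B=I_d$, we have $\widehat P=B\widehat V_t^\top S_t^{1/2}\widehat P$. Multiplying the display on the right by $\widehat V_t^\top S_t^{1/2}\widehat P$ gives

$$\|(I_p-P)\widehat P\|_{\rm F}\le\|R_t\|_{\rm F}\,\|S_t^{-1/2}\|\,\widehat\lambda_{t,d}^{-1}\,\|S_t^{1/2}\|.$$

Both projectors have rank $d$, so $\|\widehat P-P\|_{\rm F}^2=2d-2\operatorname{tr}(P\widehat P)=2\|(I_p-P)\widehat P\|_{\rm F}^2$. ∎

**Proof of Theorem 1.** Fix a sample path on which $e_t\to0$, and set

$$L=\sup_{t\ge1}\frac{\|\widehat K_t^\star-K^\star\|+\|S_t-\Sigma\|}{e_t}.$$

Every ratio is finite, because $\bar G_t\succ0$ and $e_t>0$. By Lemma 5, all but finitely many are at most $C$. Thus $L<\infty$. The same $L$ serves at all times, so

$$\|D_t-K^\star\|\le\frac1t\sum_{i=1}^t\|\widehat K_i^\star-K^\star\|\le\frac Lt\sum_{i=1}^te_i\le Lr_t. \tag{7}$$

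In particular, $(D_t,S_t)\to(K^\star,\Sigma)$. Continuity of the matrix square root and of eigenvalues gives $W_t\to M^\star$ and $\widehat\lambda_{t,d}\to\lambda_d>0$. Moreover,

$$R_t=S_t^{-1}\{(D_t-K^\star)-(S_t-\Sigma)\Sigma^{-1}K^\star\}=O(r_t). \tag{8}$$

By Lemma 6, the projector error is also $O(r_t)$ along this path.

Let $\mathcal E_t$ be the sum of the three errors in (5). We have shown that the random variable $L'=\sup_t\mathcal E_t/r_t$ is finite almost surely. By (6), $\mathcal E_t\to0$ almost surely. By (6) and Markov's inequality, for all $t\ge1$ and $a>0$,

$$\mathbb P(\sqrt t\,\mathcal E_t>a^2)\le\mathbb P(L'>a)+\mathbb P(\sqrt t\,r_t>a)\le\mathbb P(L'>a)+C/a^2 .$$

The right side does not depend on $t$ and vanishes as $a\to\infty$. Hence $\mathcal E_t=O_p(t^{-1/2})$. ∎

### A.2 Mean-square rates

The original proof also yields mean-square rates for the two kernels [7, (25) and (29)]. Theorem 1 does not require them, but they can be recovered under four moments. Following Cramér's treatment of functions of sample moments [3, §27.7], we combine local smoothness with a global growth bound. The growth is only linear, because the inverse Gram matrix enters (3) through a ridge hat matrix, which is a contraction.

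**Proposition 7.** *Every sample satisfies $\|\widehat K_t^\star\|\le2(H+3)\|\widehat\Sigma_t\|$. Under (C1) and (C2), $\mathcal E_t\le Cr_t$ for every sample and every $t$, and hence $E\mathcal E_t^2\le C/t$.*

*Proof.* Let $\mathbf X$ and $\mathbf E$ have rows $t^{-1/2}(X_i-\widehat\mu_t)^\top$ and $t^{-1/2}x_i^{{\rm e}\top}$, $i\le t$. Then $\mathbf X\widetilde I=J\mathbf E$ for the centering projector $J=I_t-t^{-1}\mathbf 1\mathbf 1^\top$. Therefore

$$\Pi:=\mathbf X\widetilde I\bar G_t^{-1}\mathbf E^\top=J\mathbf E\{\mathbf E^\top\mathbf E+(\lambda/t)I_{p+1}\}^{-1}\mathbf E^\top$$

has norm at most one. Put $\Omega_h=\operatorname{diag}(\mathbf 1\{Y_i\in\mathcal I_h\})_{i\le t}$ and $\Gamma=t^{-1}\sum_h\Omega_h\mathbf 1\mathbf 1^\top\Omega_h$, so that $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le1$. The definitions become

$$\begin{aligned}
\widehat{\mathcal B}_{t,h}&=\mathbf X^\top(\Omega_h-\widehat p_{t,h}I_t)\mathbf X, & T_t&=\mathbf X^\top\Gamma\mathbf X,\\
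\widetilde{\mathcal B}_{t,h}&=\widetilde I\bar G_t^{-1}\mathbf E^\top\Omega_h\mathbf X-\widehat p_{t,h}I_p, & \widetilde T_t&=\widetilde I\bar G_t^{-1}\mathbf E^\top\Gamma\mathbf X.
\end{aligned}$$

Substitution into (3) gives

$$\widehat K_t^\star=2\,\mathbf X^\top\operatorname{Sym}\Big\{\sum_{h=1}^H(\Omega_h-\widehat p_{t,h}I_t)(\Pi\Omega_h-\widehat p_{t,h}I_t)+\Gamma\Pi\Gamma+\operatorname{tr}(\Pi\Gamma)\Gamma\Big\}\mathbf X .$$

The matrix in braces has norm at most $\sum_h(1+\widehat p_{t,h})+2\le H+3$. As $\mathbf X^\top\mathbf X=\widehat\Sigma_t$, the first claim follows.

Now $\|\widehat\Sigma_t\|\le\|m_t\|\le\|m\|+e_t$, so $\|\widehat K_t^\star-K^\star\|\le C(1+1/\varepsilon)e_t$ when $e_t>\varepsilon$. Lemma 5 covers $e_t\le\varepsilon$. Averaging as in (7) shows that both kernel errors are always at most $Cr_t$.

If $r_t$ is below a small nonrandom threshold $\varepsilon'\le\varepsilon$, then $\|S_t-\Sigma\|\le Cr_t$, the matrices $S_t^{\pm1}$ are uniformly bounded, and $\widehat\lambda_{t,d}\ge\lambda_d/2$. Lemma 6 and the identity in (8) then bound the projector error by $Cr_t$. Otherwise that error is at most $1\le r_t/\varepsilon'$. The mean-square bound follows from (6). ∎

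### A.3 Subspace tracking and dimension selection

These proofs use the almost sure limits $\widehat K_t^\star\to K^\star$, $D_t\to K^\star$ and $S_t\to\Sigma$ from Appendix A.1. We also use the standard fact that the spectral projector of a symmetric matrix, for a group of eigenvalues separated from the others, depends continuously on the matrix [6].

**Proof of Proposition 2.** This is the classical first-order calculation [6]. We have

$$\Delta D=\frac{\widehat K_{t+1}^\star-D_t}{t+1},\qquad \Delta S=\frac{t(X_{t+1}-\widehat\mu_t)(X_{t+1}-\widehat\mu_t)^\top}{(t+1)^2}-\frac{S_t}{t+1},$$

so $\eta=\|\Delta D\|+\|\Delta S\|=O_p(t^{-1})$. It suffices to show that both remainders are $O(\eta^2)$ along almost every path.

By (C3), the two eigendirections converge to the same line. The normalization is thus possible for large $t$, and $w=\beta'-\beta\to0$. The symmetric matrix $A=\ell S_t-D_t$ annihilates $\beta$ and converges to $\lambda_j\Sigma-K^\star$, which has rank $p-1$. For large $t$, therefore, $A^+$ is bounded and $A^+Aw=w$. The eigenvector equation at time $t+1$ is

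$$Aw=(\Delta D-\ell'\Delta S)\beta'-(\ell'-\ell)S_t\beta'.$$

Multiplying by $\beta^\top$ and using $\beta^\top S_t\beta'\to1$ gives $\ell'-\ell=O(\eta)$. Multiplying by $A^+$ then gives $w=O(\eta)$. The equation now reads $Aw=y-(\ell'-\ell)S_t\beta+O(\eta^2)$, and the same two multiplications give the two expansions. ∎

**Proof of Theorem 3.** We track the tangent of the largest principal angle, as in analyses of the noisy power method [5]. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Along the flow, $U=V_\star^\top V$ satisfies $\dot U=\Lambda U-U(V^\top M^\star V)$. By Jacobi's formula, $\det U$ has derivative $\{\operatorname{tr}\Lambda-\operatorname{tr}(V^\top M^\star V)\}\det U$, so a zero determinant stays zero. Since $|\det U|=1$ on the attracting set, $\det(V_\star^\top V)$ does not vanish on the basin. It is therefore bounded away from zero on compact subsets of the basin.

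Fix a path on which the hypothesis and the almost sure limits hold. Complete $V_\star$ to an orthogonal matrix $(V_\star,V_\perp)$ and put $B_\perp=\Sigma^{-1/2}V_\perp$. Since $\Sigma^{1/2}B_t-V_t\to0$, the matrices

$$Z_t=V_\perp^\top\Sigma^{1/2}B_t\,(V_\star^\top\Sigma^{1/2}B_t)^{-1}$$

are defined and bounded for large $t$, and $\operatorname{span}(B_t)=\operatorname{span}(B_\star+B_\perp Z_t)$.

Write $\gamma=\gamma_{t+1}$. The matrix $S_{t+1}^{-1}\widehat K_{t+1}^\star$ tends to $\Sigma^{-1}K^\star$, which maps $B_\star$ to $B_\star\Lambda$ and $B_\perp$ to zero. Normalization does not change spans, so by (4), $B_{t+1}$ has the same span as

$$B_\star\{I_d+\gamma\Lambda+o(\gamma)\}+B_\perp\{Z_t+o(\gamma)\}.$$

Thus $Z_{t+1}=Z_t(I_d-\gamma\Lambda)+o(\gamma)$. For any $a>0$ and all large $t$, it follows that

$$\|Z_{t+1}\|-a\le(1-\gamma_{t+1}\lambda_d)(\|Z_t\|-a).$$

As $\sum_t\gamma_t=\infty$, we obtain $\limsup_t\|Z_t\|\le a$. Hence $Z_t\to0$. ∎

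**Proof of Theorem 4.** We follow the case division in [7, Theorem 25], with the strong law in place of the influence-function and bootstrap expansions. For one fixed replicate, $n_t/t\to1$ and the weighted average of $\zeta$ tends to $m$ almost surely. By the continuity established in Lemma 5, both $\mathcal M_t$ and this replicate tend to $M^\star$ almost surely.

For $1\le k\le d$ we have $\lambda_k>\lambda_{k+1}$, so their leading $k$-dimensional eigenspaces have the same limit and $1-|\det(U^\top U^*)|\to0$. The replicates are identically distributed, so bounded convergence gives $Ef_t(k)\to0$. For $k>d$, the conditional variance of $f_t(k)$ given the data is at most $1/N_t$, so $f_t(k)\to c_k$ in probability. Finally, $\widehat\nu_{t,k+1}^+\to\lambda_{k+1}$, which is positive exactly when $k<d$.

Each of the finitely many values $g_t(k)$ therefore converges in probability to a constant. This constant is zero for $k=d$ and positive for every other $k$, which proves the claim. ∎
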